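\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rng}[1]{\langle #1\rangle}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\err}{\mathit{err}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fuel}{e_{\mathrm{fuel}}}
\newcommand{\pen}{e_{\mathrm{pen}}}
\newcommand{\nd}[1]{\mathsf{#1}}

\title{Memory Exponents of Quantitative Fairness Games:\\ A Tight Bound and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a balance game, a scheduler and an adversary build a path in a finite graph with $k$ edge colors, and the scheduler wants all colors to have the same frequency. Deciding the winner is Co-NP-complete, but winning may take infinite memory. For a fixed game that the scheduler wins, we study how many states a deterministic finite-state scheduler needs to keep the asymptotic imbalance at most $\eps$. We prove that \emph{(i)} $O(\eps^{-(k-2)})$ states suffice, and this is tight for every $k\ge 3$; \emph{(ii)} there are explicit games with seven colors whose exponents of $1/\eps$ tend to $4$ if and only if the arithmetic Kakeya conjecture holds; and \emph{(iii)} for every sufficiently large fixed $k$, it is undecidable whether the exponent of a given game is equal to $14$ or larger.
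\end{abstract}

\section{Introduction}

An execution of a concurrent system can be viewed as a path in a colored graph, with one color for each job. Classical fairness asks that no job is neglected forever, while quantitative fairness compares the amounts of service that the jobs receive. Bianco, Faella, Mogavero, and Murano~\cite{BFMM10} studied games in which a scheduler (player~$0$) has to enforce such a requirement against the nondeterminism of the jobs (player~$1$). A path is \emph{balanced} if all colors have the same asymptotic frequency, and \emph{bounded} if the differences between the color counts stay bounded. They proved that deciding the winner is Co-NP-complete for both goals. For a fixed number of colors, both problems were later shown to be solvable in polynomial time, by Chatterjee and Velner~\cite{CV13} and by Jurdzi\'nski, Lazi\'c, and Schmitz~\cite{JLS15}, respectively.

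These results tell whether a fair scheduler exists, and one would like to extend them to tell what it costs. Bianco et al.\ observe that their example scheduler needs memory, and their paths with prescribed frequencies repeat loops more and more times. They also ask for the most balanced behavior available when perfect balance is out of reach. For a finite-state scheduler this question arises even in a game that player~$0$ wins. Indeed, it is known from multidimensional mean-payoff games that winning may require infinite memory, although finite memory suffices for any positive tolerance $\eps$~\cite{VCDHRR15}. Lehrer and Solan~\cite{LS09} prove a similar approximation result for repeated games. When finite memory suffices with no tolerance, exponential upper and lower bounds in the size of the game are known~\cite{CRR14}.

In this paper, we fix the game and study how the number of states grows as $\eps$ tends to $0$. When it is $\eps^{-\alpha+o(1)}$, we call $\alpha$ the \emph{memory exponent} of the game. All strategies are deterministic. Our main result is that the decidability results of~\cite{BFMM10} cannot be extended to this quantity. For a sufficiently large fixed number of colors, no algorithm decides whether $\alpha=14$, even if player~$0$ is known to win and the exponent is known to exist (Theorem~\ref{thm:main}). On the same instances the winner can be found in polynomial time. By contrast, the worst case has a simple answer: the largest exponent with $k\ge3$ colors is exactly $k-2$ (Theorem~\ref{thm:worst}).

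The difficulty comes from additive combinatorics. A nearly fair scheduler has to remember exactly what it owes to each job, but it may rearrange these debts so that they take few values. Theorem~\ref{thm:real} shows that the best such rearrangement determines the memory, up to a logarithmic factor, in a large class of games. With seven colors, this already captures the arithmetic Kakeya problem of Katz and Tao~\cite{KT99}, in the form given by Green and Ruzsa~\cite{GR19}.

The undecidability proof starts from Kharlampovich's solvable group with undecidable word problem~\cite{Kha81}. We take the idea of using approximate permutation representations of this group from K\"uhne and Yashfe~\cite{KY22}, who applied it to matroids. Related undecidability results are known for entropy functions and information inequalities~\cite{Yas25,Bag26}. We do not use them, since our games can express only upper bounds on the sizes of linear images of a set. We recover the group from such bounds through the Balog--Szemer\'edi--Gowers theorem.

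\paragraph{Overview.}
Section~\ref{sec:prel} fixes the notation and recalls the results that we use. Section~\ref{sec:games} determines the worst-case exponent and constructs games with prescribed exponents. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prel}

We write $[k]=\{1,\dots,k\}$ and $\rng N=\{0,\dots,N-1\}$, and we denote by $e_a$ the unit vector of coordinate $a$.

A \emph{$k$-colored arena} $A=(V_0,V_1,v_{\mathrm{ini}},E)$ consists of a finite set of nodes $V=V_0\uplus V_1$, an initial node, and a set of edges $E\subseteq V\times[k]\times V$ that leaves no node without an outgoing edge. A \emph{play} is an infinite path from $v_{\mathrm{ini}}$, in which player~$h$ selects the edges that leave $V_h$. We denote by $\rho^{\le t}$ the first $t$ edges of $\rho$, and by $\diff_{a,b}$ the number of edges of color $a$ minus the number of edges of color $b$. The \emph{imbalance} of a play $\rho$ is
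\[
\limsup_{t\to\infty}\ \max_{a,b\in[k]}\ \frac{\diff_{a,b}(\rho^{\le t})}{t}.
\]
A play is \emph{balanced} if its imbalance is $0$, and \emph{bounded} if the numbers $\diff_{a,b}(\rho^{\le t})$ are bounded. Player~$0$ wins the \emph{balance game} (resp., \emph{bounded game}) on $A$ if she has a strategy all of whose plays are balanced (resp., bounded).

A strategy \emph{with $M$ states} is given by a set $Q$ of size $M$, an initial state, an update function $Q\times E\to Q$, and a move function $Q\times V_0\to E$.

A \emph{weighted arena} of dimension $d$ has, in place of colors, weights $w(e)\in\Z^d$, which are added along paths. The \emph{drift} of a play is $\limsup_t\|w(\rho^{\le t})\|_\infty/t$. We regard a $k$-colored arena as a weighted arena of dimension $k-1$, where color $a<k$ has weight $e_a$ and color $k$ has weight $(-1,\dots,-1)$. Then $w_a=\diff_{a,k}$, so the imbalance lies between the drift and twice the drift.

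We use the following known results.
\begin{description}
\item[F1 \cite{BFMM10}.] If player~$0$ does not win a bounded game, then player~$1$ has a memoryless strategy all of whose plays are unbounded.
\item[F2 {\cite[Lemma 3.1]{JLS15}}.] If player~$0$ wins a bounded game, then she has a strategy with a single bound for all of its plays.
\item[F3 \cite{EM79}.] Suppose that, in a finite arena with rational scalar weights, player~$0$ can enforce mean weight at most $0$ from every node. Then she has a memoryless strategy under which no cycle has positive weight.
\item[F4 \cite{Kha81}.] There is a finitely presented solvable group $G$ with undecidable word problem. Like every solvable group, it is amenable: for every finite $T\subseteq G$ and $\eta>0$, there is a finite nonempty $\Omega\subseteq G$ such that $xT\subseteq\Omega$ for all but at most $\eta|\Omega|$ elements $x\in\Omega$.
\item[F5 \cite{TV06}.] There is an absolute constant $C$ with the following property. Let $K\ge2$, let $A,A'$ be subsets of an abelian group of size at most $Km$, and let $\Gamma\subseteq A\times A'$ satisfy $|\Gamma|\ge m^2/K$ and $|\{x+x':(x,x')\in\Gamma\}|\le Km$. Then some $A_0\subseteq A$ satisfies $|A_0|\ge m/K^C$ and $|A_0+A_0-A_0-A_0|\le K^Cm$.
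\end{description}
Fact F5 is the Balog--Szemer\'edi--Gowers theorem followed by the Pl\"unnecke--Ruzsa inequality.

\section{Colored Games with Finite-State Schedulers}\label{sec:games}

\begin{definition}
For a colored (resp., weighted) arena $A$ and $\eps>0$, let $\mem_A(\eps)$ be the least number of states of a strategy of player~$0$ all of whose plays have imbalance (resp., drift) at most $\eps$. It is $\infty$ if there is no such strategy. The \emph{memory exponent} of $A$ is
\[
\alpha(A)=\lim_{\eps\to0}\frac{\log\mem_A(\eps)}{\log(1/\eps)},
\]
when this limit exists and is finite.
\end{definition}

Constants in asymptotic notation may depend on the arena. The first lemma allows us to describe our examples with weights.

\begin{lemma}\label{lem:colors}
From a weighted arena $B$ of dimension $d$, one can compute a $(d+1)$-colored arena $A$ and an integer $\ell$ such that $\mem_B(\ell\eps)\le\mem_A(\eps)\le\mem_B(\eps)$. Player~$0$ wins the balance game on $A$ iff she can enforce drift $0$ in $B$.
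\end{lemma}

\begin{proof}
Every vector of $\Z^d$ is the weight of a color sequence of length at least $2$. Replace each edge of $B$ with a fresh path of the same weight, and let $\ell$ be the largest length used. A play of drift $\delta$ becomes a play of imbalance between $\delta/\ell$ and $\delta$. Strategies transfer with the same states: from $A$ to $B$ we compose the updates along each path, and from $B$ to $A$ we update only on its first edge.
\end{proof}

Exponent $0$ corresponds to the bounded goal, so recognizing it is Co-NP-complete by~\cite{BFMM10}.

\begin{lemma}\label{lem:zero}
If player~$0$ wins the bounded game on $A$, then $\mem_A(\eps)=O(1)$. Otherwise, $\mem_A(\eps)\ge1/(|V|\eps)$.
\end{lemma}

\begin{proof}
In the first case, by F2, she wins a safety game on finitely many pairs of a node and a total weight, so it suffices to store the total weight. In the second case, the play of an $M$-state strategy against the strategy given by F1 is unbounded and ultimately periodic, with period at most $|V|M$. Its imbalance is therefore at least $1/(|V|M)$.
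\end{proof}

\subsection{A Scheduling Example}\label{sec:example}

Consider a scheduler that compensates for deviations in batches. The weighted arena has $s\ge0$ \emph{source} coordinates, a \emph{fuel} coordinate, and a \emph{penalty} coordinate, and it has three nodes.
\begin{itemize}
\item At the initial node $\nd{gate}_0$, player~$0$ either moves to $\nd{feed}_0$ with weight $0$, or \emph{interrupts} the batch by moving to $\nd{clear}$ with weight $\pen$.
\item At $\nd{feed}_0$, player~$1$ either \emph{feeds} a vector $u\in\{0,e_1,\dots,e_s\}$ by moving to $\nd{gate}_0$ with weight $u+\fuel$, or \emph{leaves} to $\nd{clear}$ with weight $0$.
\item At $\nd{clear}$, player~$0$ has self-loops of weights $-\fuel$ and $\pm e_a-\fuel$ for $a\in[s]$, and an edge of weight $0$ to $\nd{gate}_0$.
\end{itemize}

At $\nd{clear}$, player~$0$ can cancel everything except the penalty, and the fuel prevents her from staying there forever. Suppose that, after $j$ interruptions, she interrupts as soon as the batch has $j+1$ feeds. Then the weight at time $t$ is $O(\sqrt t)$, so the drift is $0$. With tolerance $\eps$ she can instead interrupt after about $1/\eps$ feeds and store the sources and the fuel, which takes $O(\eps^{-(s+1)})$ states. Lemma~\ref{lem:track} will show that this is optimal.

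\subsection{The Worst-Case Exponent}

\begin{theorem}\label{thm:worst}
Let $k\ge2$. If player~$0$ wins the balance game on a $k$-colored arena $A$, then $\mem_A(\eps)=O(\eps^{-(k-2)})$. For every $k\ge3$, there is such an arena with $\mem_A(\eps)=\Theta(\eps^{-(k-2)})$.
\end{theorem}

We prove the upper bound here, and the lower bound after Lemma~\ref{lem:track}. The strategy keeps a $(k-1)$-dimensional counter close to the surface of a large zonotope. It combines the half-space strategies of~\cite{CV13} with B\'ar\'any's use of zonotopes in balancing games~\cite{Bar79}.

\begin{proof}[Proof of the upper bound]
Let $d=k-1$. The goal is prefix independent, so we may restrict the arena to the nodes from which player~$0$ wins. By F3, for each rational vector $\mu$ she has a memoryless strategy $\sigma_\mu$ under which every cycle satisfies $\mu\cdot w\le0$.

Let $\mathcal C$ consist of the weights of the simple cycles and of the unit vectors. Let $\|\cdot\|$ be the norm whose unit ball is $\{\sum_{v\in\mathcal C}t_vv:|t_v|\le1\}$. Then $\|x\|=\max_{\lambda\in\Lambda}\lambda\cdot x$, where $\Lambda$ is the finite set of rational facet normals, scaled so that $\sum_{v\in\mathcal C}|\lambda\cdot v|=1$. Let $\gamma$ be the least nonzero value of $|\lambda\cdot v|$ for $\lambda\in\Lambda$ and $v\in\mathcal C$. For $x\ne0$, put
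\[
\Lambda(x)=\{\lambda\in\Lambda:\lambda\cdot x>(1-\gamma)\|x\|\},\qquad \mu(x)=\sum_{\lambda\in\Lambda(x)}\lambda .
\]
Write $x=\|x\|\sum_vt_vv$ with $|t_v|\le1$. If $\lambda\cdot v\ne0$ and $t_v\,\lambda\cdot v\le0$ for some $v$, then $\lambda\cdot x\le(1-\gamma)\|x\|$. Hence, for $\lambda\in\Lambda(x)$, each nonzero $\lambda\cdot v$ has the sign of $t_v$. In particular, $\mu(x)\cdot v\le0$ implies $\lambda\cdot v\le0$ for all $\lambda\in\Lambda(x)$.

Let $\Delta\ge d$ bound $\|w(\pi)\|$ for all paths $\pi$ with at most $|V|$ edges. Every path decomposes into simple cycles and a simple path. So, along a path consistent with $\sigma_{\mu(x)}$, we have $\lambda\cdot w\le\Delta$ for all $\lambda\in\Lambda(x)$. Along a path consistent with $\sigma_{-\lambda}$, we have $\lambda\cdot w\ge-\Delta$.

Fix a large number $R$. The strategy stores a point $x\in\Z^d$, to which it adds the weight of every edge. It works in phases, each of which starts with $R-\Delta\le\|x\|\le R+\Delta$. The initial point is any lattice point in this range.
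\begin{enumerate}
\item If $\|x\|<R$ at the start, it chooses $\lambda\in\Lambda$ with $\lambda\cdot x=\|x\|$ and follows $\sigma_{-\lambda}$ until $\|x\|\ge R$. Throughout this phase, $R-2\Delta\le\|x\|\le R+\Delta$.
\item If $\|x\|\ge R$ at the start, it fixes $S=\Lambda(x)$ and $\mu=\mu(x)$. It follows $\sigma_\mu$ until $\|x\|<R$, or $\lambda\cdot x\ge R$ for some $\lambda\notin S$. Throughout this phase, $R-\Delta\le\|x\|\le R+2\Delta$. If $\|x\|>R+\Delta$ at the end, it \emph{corrects} $x$ by scaling it to norm $R+\Delta/2$ and rounding each coordinate to a nearest integer.
\end{enumerate}
The rounding error has norm at most $d/2\le\Delta/2$. Thus a correction puts $x$ in the required range and moves it by at most $2\Delta$. A correction occurs only if some $\lambda\cdot x$ has grown from at most $(1-\gamma)(R+\Delta)$ to at least $R$ during the phase, which takes at least $\gamma R/\Delta-1$ steps. Since $x$ is bounded, the drift is $O(1/R)$.

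The memory consists of $x$ and of one of a constant number of phase labels. The unit cubes centered at the possible points $x$ lie in the region $R-3\Delta\le\|y\|\le R+3\Delta$, which has volume $O(R^{d-1})$. It remains to take $R=\Theta(1/\eps)$.
\end{proof}

\subsection{Arenas with a Prescribed Exponent}

We now extend the example so that player~$0$ may rearrange her debts before a second batch arrives. The permitted rearrangements are described as follows.

\begin{definition}
A \emph{projection program} $P$ has $s\ge1$ sources, $r$ registers, and $n\ge1$ stages $(J_i,L_i,p_i)$. Here $J_i\subseteq[r]$, $L_i$ is an integer matrix with $s+r$ columns, and $p_i\ge s+1$ is an integer.

An \emph{$N$-run} is a sequence of maps $y_1,\dots,y_n:\rng N^s\to\Z^r$ such that $y_i$ and $y_{i-1}$ agree on the registers outside $J_i$, where $y_0=0$. Its \emph{images} are the sets $I_i=\{L_i(x,y_i(x)):x\in\rng N^s\}$, and its \emph{cost} is $\max_iN^{p_i}|I_i|$. We denote by $F(N)$ the least cost of an $N$-run.
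\end{definition}

\begin{lemma}\label{lem:runs}
The following properties hold.
\begin{enumerate}
\item $F$ is nondecreasing and $F(NN')\le F(N)F(N')$. The ratio $\log F(N)/\log N$ converges to its infimum over $N\ge2$, which we denote by $\kappa(P)$.
\item Let $N'\le N$. Restrict an $N$-run to $\rng{N'}^s$ and reduce its registers modulo $N'$. The result is an $N'$-run with registers in $\rng{N'}$, whose images have sizes $O(|I_i|)$, with a constant that depends only on $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows by restriction. An $N$-run $y$ and an $N'$-run $y'$ give the $NN'$-run $x+Nx'\mapsto y_i(x)+Ny_i'(x')$, whose $i$-th image has size at most $|I_i||I'_i|$. So $F(N)\le F(N_0)^{\lceil\log N/\log N_0\rceil}$ for all $N_0\ge2$, which gives the convergence. In item~2, each element of a new image has entries $O(N')$ and is congruent modulo $N'$ to an element of $I_i$.
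\end{proof}

\begin{theorem}\label{thm:real}
From a projection program $P$, one can compute an arena $A_P$ with $s+r+\max_ip_i+3$ colors on which player~$0$ wins the balance game, and such that, for $N=\lceil1/\eps\rceil$,
\[
\mem_{A_P}(\eps)=\Omega\big(NF(N)\big)\qquad\text{and}\qquad\mem_{A_P}(\eps)=O\big(NF(N)\log N\big).
\]
In particular, $\alpha(A_P)=1+\kappa(P)$.
\end{theorem}

We construct a weighted arena $B_P$. It has $s+r$ \emph{data} coordinates (the sources and the registers), $p=\max_ip_i$ \emph{padding} coordinates, the fuel, and the penalty. Let $d=s+r+p+2$. Let $U_0$ consist of $0$ and the source unit vectors. For $i\in[n]$, let $U_i$ consist of $0$ and the first $p_i$ padding unit vectors, and let $Z_i$ be a basis of the lattice $\{v\in\Z^{s+r}:L_iv=0\}$. Compute an integer $c_0$ such that, for all $i$, every $v$ in this lattice is a sum of at most $c_0\|v\|_\infty$ vectors of $\pm Z_i$. Put $c=2(nr+c_0+s+r)$.

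The arena is given by the following table. The initial node is $\nd{gate}_0$, and unspecified weights are $0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcp{9.4cm}}
\hline
Node & Player & Edges\\
\hline
$\nd{gate}_i$, $0\le i\le n$ & 0 & to $\nd{feed}_i$; to $\nd{clear}$ with weight $\pen$ (an \emph{interruption})\\
$\nd{feed}_i$, $0\le i\le n$ & 1 & to $\nd{gate}_i$ with weight $u+c\,\fuel$, for $u\in U_i$ (a \emph{feed}); to $\nd{write}_1$ if $i=0$, and to $\nd{clear}$ otherwise (\emph{leaving})\\
$\nd{write}_i$, $i\in[n]$ & 0 & self-loops $\pm e_a-\fuel$, for registers $a\in J_i$; to $\nd{choose}_i$\\
$\nd{choose}_i$, $i\in[n]$ & 1 & to $\nd{shift}_i$; to $\nd{write}_{i+1}$ if $i<n$\\
$\nd{shift}_i$, $i\in[n]$ & 0 & self-loops $\pm v-\fuel$, for $v\in Z_i$; to $\nd{gate}_i$\\
$\nd{clear}$ & 0 & self-loops $-\fuel$ and $\pm e_a-\fuel$, for all data and padding coordinates $a$; to $\nd{gate}_0$\\
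\hline
\end{tabular}
\end{center}
Intuitively, player~$1$ supplies $x$ and player~$0$ computes a run on it. At a stage $i$ chosen by player~$1$, she may forget everything except the image of her data under $L_i$. She must then carry this image through a second batch, where her memory use peaks.

\begin{lemma}\label{lem:upper}
For every power of two $N$, player~$0$ can enforce drift at most $1/N$ in $B_P$ with $O(NF(N)\log(2N))$ states. With unrestricted memory, she can enforce drift $0$.
\end{lemma}

\begin{proof}
Fix an optimal $N$-run with images $I_i$. For each power of two $N'\le N$, form the $N'$-run of Lemma~\ref{lem:runs}(2). For each element of its $i$-th image, fix a preimage under $L_i$ in $\rng{N'}^{s+r}$, called its \emph{representative}. In total, stage $i$ has $D_i=O(|I_i|\log(2N))$ representatives.

A \emph{round} ends when the play moves from $\nd{clear}$ to $\nd{gate}_0$. Each round starts with all coordinates of the total weight equal to $0$, except for the penalty. The strategy is as follows.
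\begin{itemize}
\item At a gate, she interrupts iff the fuel is at least $cN$.
\item Suppose that player~$1$ leaves $\nd{feed}_0$ after $t$ feeds with sum $x$. Then $t<N$. Let $N'$ be the least power of two greater than $\|x\|_\infty$, so that $N'\le N$ and $N'-1\le2t$. At each $\nd{write}_i$, she sets the registers as in the $N'$-run. At $\nd{shift}_i$, she moves the data to the representative of its image.
\item At $\nd{clear}$, she brings to $0$ first the padding, then the data coordinates in a fixed order, and then the fuel.
\end{itemize}
Writing, shifting, and clearing the data take at most $(nr+c_0+s+r)\,2t=ct$ self-loops. Each padding feed supplies the fuel needed to cancel it. So the fuel stays between $0$ and $c(N+1)$, a round has at most $N$ padding feeds, and all coordinates other than the penalty are $O(N)$. An interruption is preceded by at least $N$ feeds in its round. Hence the drift is at most $1/N$.

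We now count the states. At the write, choose, and shift nodes, she stores $x$, $t$, and the number of self-loops taken at the current node. This gives $O(N^{s+2})$ states. At all other nodes she stores the data, the padding, and the fuel. During the first batch, and while clearing after its interruption, these take $O(N^{s+1})$ values. During the batch of stage $i$, and while clearing its padding, they take $O(D_iN^{p_i+1})$ values. While clearing a representative and then the fuel, they take $O(D_iN^2)$ values. Since $F(N)\ge N^{p_i}|I_i|\ge N^{s+1}$, the total is as claimed.

To obtain drift $0$, in each round let $N$ be the largest power of two not exceeding $j+1$, where $j$ is the number of earlier interruptions. Then $j$ interruptions take $\Omega(j^2)$ steps, while the total weight is $O(j+1)$.
\end{proof}

For the lower bound, we must deal with strategies that count only approximately, or that save up their tolerance and spend it all at once. The next lemma finds a position from which neither is possible. The \emph{product graph} of a finite-state strategy has as vertices the reachable pairs of a node and a state, and as edges the moves consistent with the strategy. A \emph{tick} is a move that is not a self-loop of the arena, and $\tau(\pi)$ is the number of ticks of a path $\pi$.

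\begin{lemma}\label{lem:track}
Let $B$ be $B_P$ or the arena of Section~\ref{sec:example}. There is a constant $c_1>0$ such that the following holds for all small $\eps$ and every finite-state strategy that enforces drift at most $\eps$. The product graph has a vertex $q^*$ over $\nd{gate}_0$ such that, among the paths from $q^*$ with at most $c_1/\eps$ ticks,
\begin{enumerate}
\item none contains an interruption, and
\item any two with the same last vertex have the same weight.
\end{enumerate}
Moreover, the strategy never stays at a node forever.
\end{lemma}

\begin{proof}
For the arena of Section~\ref{sec:example}, put $c=1$ and $d=s+2$. Player~$1$ can reach and repeat any cycle $C$ of the product graph, so $\|w(C)\|_\infty\le\eps|C|$. The fuel coordinate gives
\[
-\eps|C|\le c\,\tau(C)-\big(|C|-\tau(C)\big).
\]
For $\eps\le1/2$, this yields $|C|\le2(c+1)\tau(C)$. Thus every cycle has a tick, which proves the last claim. Also, $\|w(C)\|_\infty\le\delta\,\tau(C)$, where $\delta=2(c+1)\eps$.

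For a coordinate $a$, let $\phi_a(q)$ be the maximum of $w_a-\delta\tau$ over the paths from the initial vertex to $q$. It exists because no cycle has a positive value. For an edge $e$ from $q$ to $q'$, define
\[
\err_a(e)=\phi_a(q')-\phi_a(q)+\delta\tau(e)-w_a(e)\ge0,\qquad
\loss(e)=w_{\mathrm{pen}}(e)+\sum_{a=1}^d\err_a(e)\ge0,
\]
and extend both additively to paths. On a cycle, $\err_a(C)\le2\delta\tau(C)$. Hence $\loss(C)\le\beta\tau(C)$, where $\beta=(2d+1)\delta$.

Therefore $\loss-\beta\tau$ attains a maximum over the paths from the initial vertex to vertices over $\nd{gate}_0$. Let $q^*$ be the last vertex of a maximizing path. By maximality, every path from $q^*$ to a vertex over $\nd{gate}_0$ satisfies $\loss\le\beta\tau$. From any vertex, player~$1$ can force a visit to $\nd{gate}_0$ within $7$ ticks, by always leaving and always choosing the shift node. Since the loss is nonnegative, every path $\pi$ from $q^*$ satisfies
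\[
\loss(\pi)\le\beta\,(\tau(\pi)+7).
\]
For a suitable $c_1$ and small $\eps$, the right-hand side is less than $1/2$ whenever $\tau(\pi)\le c_1/\eps$. Such a path contains no interruption. If it ends in $q$, then for each coordinate $a$,
\[
\big|w_a(\pi)-(\phi_a(q)-\phi_a(q^*))\big|=|\delta\tau(\pi)-\err_a(\pi)|<1/2 .
\]
So $q$ determines the integer $w_a(\pi)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:worst}]
Take the arena of Section~\ref{sec:example} with $s=k-3$. Let $N=\lfloor c_2/\eps\rfloor$ for a small constant $c_2>0$. From $q^*$, player~$1$ can feed unit vectors with any sum $x\in\rng N^s$, and then any number $h\in\rng N$ of zero vectors, without being interrupted. These $N^{s+1}$ paths have different weights and end over $\nd{gate}_0$. So they end in different states. Now apply Lemma~\ref{lem:colors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
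Let $A_P$ be obtained from $B_P$ by Lemma~\ref{lem:colors}. By Lemma~\ref{lem:runs}, changing $N$ by a constant factor changes $F(N)$ by at most a constant factor. In view of Lemma~\ref{lem:upper}, it suffices to prove that $\mem_{B_P}(\eps)\ge NF(N)$ for $N=\lfloor c_2/\eps\rfloor$, where $c_2>0$ is a constant. The paths below have at most $2(s+p+1)N+2n+3$ ticks. We choose $c_2$ so that Lemma~\ref{lem:track} applies to them when $\eps$ is small.

Fix a finite-state strategy that enforces drift at most $\eps$. For $x\in\rng N^s$, let player~$1$ start at $q^*$, feed unit vectors with sum $x$ in a fixed order, leave, and proceed through all the write nodes. Let $y_i(x)$ be the register part of the weight of this path on arrival at $\nd{choose}_i$. These maps form an $N$-run, so $N^{p_i}|I_i|\ge F(N)$ for some $i$.

For each element $z\in I_i$, select one $x$ that produces it. Player~$1$ follows the path of $x$ up to $\nd{choose}_i$ and moves to $\nd{shift}_i$. On arrival at $\nd{gate}_i$, the data still has image $z$ under $L_i$. He then feeds unit vectors with any sum $u\in\rng N^{p_i}$, followed by any number $h\in\rng N$ of zero vectors. The weight of the whole path determines $z$ through the data, $u$ through the padding, and then $h$ through the fuel. By Lemma~\ref{lem:track}, these paths end in $N^{p_i+1}|I_i|\ge NF(N)$ different vertices over $\nd{gate}_i$.
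\end{proof}

\subsection{Arithmetic Progressions}

Let $\mathrm{ap}_m(N)$ be the least size of a set of integers that contains an $m$-term arithmetic progression of every common difference in $[N]$. Let $\theta_m=\lim_N\log\mathrm{ap}_m(N)/\log N$. Green and Ruzsa~\cite[Theorem~1.1]{GR19} proved that the arithmetic Kakeya conjecture is equivalent to $\lim_m\theta_m=1$.

\begin{corollary}\label{cor:kakeya}
For each $m\ge2$, one can construct a $7$-colored arena on which player~$0$ wins the balance game and whose memory exponent is $3+\theta_m$. These exponents tend to $4$ iff the arithmetic Kakeya conjecture holds.
\end{corollary}

\begin{proof}
Take one source $x$, one register $y$ that is written only at the first stage, and $m$ stages with $L_i(x,y)=y+(i-1)x$ and $p_i=2$. The union of the images of a run contains a progression of every difference in $[N-1]$. Conversely, a set with such progressions gives a run whose images it contains. Hence $\mathrm{ap}_m(N-1)/m\le F(N)/N^2\le\mathrm{ap}_m(N)$, and $\kappa=2+\theta_m$. Apply Theorem~\ref{thm:real}.
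\end{proof}

For instance, $\mathrm{ap}_2(N)=\Theta(\sqrt N)$, so the first of these arenas has exponent $7/2$.

\section{The Memory Exponent Problem}\label{sec:undec}

In this section we reduce the word problem of the group $G$ of F4 to the comparison of a memory exponent with an integer. Fix a finite presentation of $G$ as a monoid, with a set $S$ of generators and relations $\rho=1$, where $\rho$ ranges over a set $\mathcal R$ of nonempty words. Such a presentation is obtained by adding formal inverses as generators. Let $\omega=h_1\cdots h_\ell$ be a nonempty word over $S$.

We describe a projection program $P_\omega$ in terms of \emph{variables} with values in $\Z^2$. There are four source variables $a,b,a',b'$, so $s=8$. The \emph{dependent} variables are
\begin{itemize}
\item $y_g$ for $g\in S$, which are \emph{attached to $a$};
\item $z_{\rho,j}$ for $\rho\in\mathcal R$ and $0<j<|\rho|$, and $u_0,\dots,u_\ell$, which are \emph{attached to $b$}.
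\end{itemize}
Each dependent variable $v$ also has a \emph{copy} $v'$, which is a separate variable. We use $z_{\rho,0}$ and $z_{\rho,|\rho|}$ as other names for $b$. The \emph{links} are the triples $(z_{\rho,j-1},g,z_{\rho,j})$, where $g$ is the $j$-th letter of $\rho$, and the triples $(u_{j-1},h_j,u_j)$.

The program has one stage for each of the following linear maps, which we call \emph{tests}. Each test has a \emph{budget}, and its stage has $p_i=13-\text{budget}$. Note that $p_i\ge9=s+1$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllc}
\hline
& Test & For each & Budget\\
\hline
T1 & $(a,v)$ or $(b,v)$, according to attachment & dependent $v$ & 2\\
T2 & $(v-a,\ \tilde v-y_g)$ & link $(v,g,\tilde v)$ & 2\\
T3 & $b+u_0-u_\ell$ & & 1\\
T4 & $(a',b',v')$ & dependent $v$ & 4\\
T5 & $(a+a',\ b+b',\ v+v')$ & dependent $v$ & 4\\
\hline
\end{tabular}
\end{center}
Intuitively, T1, T4, and T5 make each variable an additive function of the source to which it is attached. Tests T2 say that a link applies the map $a\mapsto y_g$, so these maps satisfy the relations of $G$. Test T3 prevents $\omega$ from acting as the identity.

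To keep the number of registers fixed, we group the tests by the largest $j$ such that $u_j$ or $u'_j$ occurs in them, taking $j=0$ if there is none. The groups are listed by increasing $j$. The first stage writes all $y_g$, all $z_{\rho,j}$, and $u_0$, together with their copies. For $j\ge1$, the first stage of group $j$ writes $u_j$ and $u'_j$ into one of two further blocks of registers, according to the parity of $j$. No other stage writes. Every test finds its variables in the registers, and $r$ does not depend on $\omega$. An $N$-run is then just an assignment of arbitrary functions of the sources to the dependent variables and their copies.

The proof of the following lemma is deferred to Section~\ref{sec:proof}.

\begin{lemma}\label{lem:word}
If $\omega\ne1$ in $G$, then $\kappa(P_\omega)=13$. If $\omega=1$ in $G$, then $\kappa(P_\omega)>13$.
\end{lemma}

\begin{theorem}\label{thm:main}
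There is an integer $k_0$ such that the following problem is undecidable for every fixed $k\ge k_0$. The input is a $k$-colored arena $A$, with the promise that player~$0$ wins the balance game and that $\alpha(A)$ exists and is at least $14$. The question is whether $\alpha(A)=14$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:real} to $P_\omega$. The arena has $k_0=r+23$ colors, and we can increase this number by adding unused registers. By Lemma~\ref{lem:word}, it satisfies the promise, and its exponent is $14$ iff $\omega\neq1$. The claim follows from F4.
\end{proof}

\begin{corollary}\label{cor:gap}
For every computable function $f$ from positive integers to positive integers, there is a $k_0$-colored arena $A$ on which player~$0$ wins the balance game and $14<\alpha(A)<14+1/f(|V|)$.
\end{corollary}

\begin{proof}
Otherwise, $\omega\ne1$ would be equivalent to $\kappa(P_\omega)<13+1/f(|V|)$, where $V$ is the set of nodes of $A_{P_\omega}$. Since $\kappa$ is an infimum, this inequality is semidecidable by enumerating runs. The condition $\omega=1$ is semidecidable as well, which contradicts F4.
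\end{proof}

Drift at most $\eps$ means that every coordinate of $(w,-w)$ has lower mean payoff at least $-\eps$. So Theorem~\ref{thm:main} also applies to the memory needed to win up to $\eps$ in multidimensional mean-payoff games, with a sufficiently large fixed dimension and weights in $\{-1,0,1\}$.

\subsection{Proof of Lemma~\ref{lem:word}}\label{sec:proof}

In every $N$-run, a test of type T1 takes at least $N^2$ values. Hence $\kappa(P_\omega)\ge13$. We start with the case in which this bound is attained.

\begin{lemma}\label{lem:yes}
If $\omega\ne1$ in $G$, then $\kappa(P_\omega)\le13$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Apply F4 to the elements represented by the prefixes of $\omega$ and of the words in $\mathcal R$, and let $m=|\Omega|$. For $g\in S$, extend the partial injection $x\mapsto xg$ of $\Omega$ to a permutation $\sigma_g$. For a word, put $\sigma_{g_1\cdots g_j}=\sigma_{g_j}\circ\dots\circ\sigma_{g_1}$. Then each $\sigma_\rho$ with $\rho\in\mathcal R$ moves at most $\eta m$ points. The permutation $\sigma_\omega$ fixes at most $\eta m$ points, so it has at most $(1+\eta)m/2$ orbits.

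We first give the variables values in $D=(\Z^2)^\Omega$, on which the permutations act by moving the entries. For $a,b\in D$, let $y_g=\sigma_ga$. For $\rho=g_1g_2\cdots$ and $0<j<|\rho|$, let $z_{\rho,j}=\sigma_{g_1\cdots g_j}b$. Select one point in each orbit of $\sigma_\omega$. Let $b^\circ\in D$ have at each selected point the sum of $b$ over its orbit, and $0$ elsewhere. Then $b-b^\circ$ sums to $0$ on each orbit. Taking partial sums along the orbits, we obtain $u_0\in D$, depending $\Z$-linearly on $b$, such that $\sigma_\omega u_0-u_0=b-b^\circ$. Let $u_j=\sigma_{h_1\cdots h_j}u_0$. The copies are the same linear functions of $a'$ and $b'$.

Each test is now a $\Z$-linear function of $(a,b,a',b')$. Its rank is $2m$ for T1, and $4m$ for T4 and T5. Test T3 equals $b^\circ$ and has rank at most $(1+\eta)m$. In T2 we have $\tilde v-y_g=\sigma_g(v-a)$, except that the last link of a word $\rho\in\mathcal R$ has the additional term $b-\sigma_\rho b$. So T2 has rank at most $2m+2\eta m$. In all cases, the rank is at most $(\text{budget}+2\eta)m$.

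Identify $\Omega$ with $\rng m$, and let $N=B^m$ for an integer $B\ge2$. The additive map $\mathit{val}(\xi)=\sum_iB^i\xi(i)$ from $D$ to $\Z^2$ is a bijection between $(\rng B^2)^\Omega$ and $\rng N^2$. We define an $N$-run by expanding the sources in base $B$, applying the linear maps above, and then applying $\mathit{val}$. A fixed integer matrix of rank $t$ takes $O(B^t)$ values on the integer points of a box of side $B$. So each test takes $O(N^{\text{budget}+2\eta})$ values as $B\to\infty$. Hence $\kappa(P_\omega)\le13+2\eta$, and $\eta$ was arbitrary.
\end{proof}

For the converse, fix $\omega$ and assume that $\kappa(P_\omega)=13$. For each $N$ choose an optimal $N$-run, so that every test takes at most $N^{\text{budget}+o(1)}$ values. We reduce all variables modulo $N$, which preserves these bounds. The variables now take values in $H=(\Z/N\Z)^2$, and the sources range over all of $H^4$.

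All sets and maps below depend on $N$. A set is \emph{small} if it has at most $N^{o(1)}$ elements. We write $\varphi\sim\psi$ if $\varphi-\psi$ has a small image. A map $\varphi$ between abelian groups is \emph{almost additive} if its set of \emph{defects} $\varphi(x+x')-\varphi(x)-\varphi(x')$ is small. The next proof follows a standard route, due to Ruzsa, from small sumsets to almost additive maps.

\begin{lemma}\label{lem:additive}
One can assign to the dependent variables almost additive functions $H^2\to H$ of $(a,b)$, in such a way that each test of type T1, T2, or T3 takes at most $N^{\text{\rm budget}+o(1)}$ values.
\end{lemma}

\begin{proof}
Let $X=(a,b)$, $X'=(a',b')$, and $m=|H^2|=N^4$. Let $q$ be the number of dependent variables. By T1, T4, and T5, there is $K=N^{o(1)}$ with $K\ge1$ such that, for each dependent $v$, each of the pairs
\[
(X,v),\qquad(X',v'),\qquad(X+X',v+v')
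\]
takes at most $Km$ values. In each of the three cases, call a value of the first component \emph{heavy} if, for some $v$, it occurs with more than $6qK$ values of the second. There are at most $m/6$ heavy values in each case. For uniformly random sources, each of $X$, $X'$, and $X+X'$ is uniform on $H^2$. So none of the three is heavy for at least $m^2/2$ choices of $(X,X')$.

For these choices, form the vectors $U=(X,(v)_v)$ and $U'=(X',(v')_v)$ in $H^{2+q}$. Let $\Gamma$ be the set of the pairs $(U,U')$, and let $A$ and $A'$ be the sets of their first and second components. Let $\pi:H^{2+q}\to H^2$ be the projection on the sources. Each of the sets $A$, $A'$, and $\{U+U':(U,U')\in\Gamma\}$ has at most $(6qK)^q=N^{o(1)}$ points in each fiber of $\pi$. Since $|\Gamma|\ge m^2/2$, F5 gives $A_0\subseteq A$ with
\[
|A_0|\ge mN^{-o(1)},\qquad|A_0+A_0-A_0-A_0|\le mN^{o(1)}.
\]
Both bounds persist if we keep only one point of $A_0$ in each fiber that it meets. So we may assume that $\pi$ is injective on $A_0$.

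If $t>(m/|A_0|)\ln m$, then $t$ random translates of $\pi(A_0)$ cover $H^2$ with positive probability. Hence there is a small set $T\subseteq H^{2+q}$ with $\pi(A_0+T)=H^2$. For each $X\in H^2$, choose $\Phi(X)\in A_0+T$ with $\pi(\Phi(X))=X$. The set $E$ of defects of $\Phi$ lies in the kernel of $\pi$, and also in $(A_0-A_0-A_0)+(T-T-T)$. Since $\pi$ is injective on $A_0$,
\[
|E|\,|A_0|=|E+A_0|\le|A_0+A_0-A_0-A_0|\,|T|^3 .
\]
Thus $E$ is small, and the components of $\Phi$ are almost additive. Finally, a test $L$ of type T1, T2, or T3 is a homomorphism on $H^{2+q}$, so $|L(\Phi(H^2))|\le|L(A)|\,|T|$.
\end{proof}

From now on, each dependent variable $v$ denotes the function $v(a,b)$ given by Lemma~\ref{lem:additive}.

\begin{lemma}\label{lem:kernel}
Let $\varphi,\psi:H^2\to H$ be almost additive. Suppose that $\varphi$ takes at least $N^{2-o(1)}$ values and that $(\varphi,\psi)$ takes at most $N^{2+o(1)}$ values. If $Y\subseteq H^2$ and $\varphi(Y)$ is small, then $\psi(Y)$ is small.
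\end{lemma}

\begin{proof}
Let $\Theta=(\varphi,\psi)$, and let $E$ be its set of defects. If $\varphi$ is constant on $Y'\subseteq Y$, then
\[
|\psi(Y')|\,|\varphi(H^2)|\le|\Theta(Y')+\Theta(H^2)|\le|\Theta(H^2)|\,|E| .
\]
Summing over the values of $\varphi$ on $Y$, we get $|\psi(Y)|\le|\varphi(Y)|\,|E|\,|\Theta(H^2)|/|\varphi(H^2)|\le N^{o(1)}$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\kappa(P_\omega)=13$, then $\omega\ne1$ in $G$.
\end{lemma}

\begin{proof}
For $g\in S$, let $\varphi_g(x)=y_g(x,0)$. For $v$ attached to $b$, let $\psi_v(x)=v(0,x)$, and let $\psi_b$ be the identity. These are almost additive maps $H\to H$. By T1 and Lemma~\ref{lem:kernel}, $y_g$ has a small image on $\{0\}\times H$. In the same way, each $v$ attached to $b$ has a small image on $H\times\{0\}$. By almost additivity,
\begin{equation}\label{eq:one}
y_g(a,b)\sim\varphi_g(a),\qquad v(a,b)\sim\psi_v(b).
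\end{equation}

Consider a link $(v,g,\tilde v)$ and its test T2. The first component, $v-a$, takes at least $N^{2-o(1)}$ values on $H\times\{0\}$, because $v$ has a small image there. By~\eqref{eq:one}, it has a small image on $Y=\{(\psi_v(x),x):x\in H\}$. By Lemma~\ref{lem:kernel}, so does the second component, $\tilde v-y_g$. Using~\eqref{eq:one} again, we obtain
\begin{equation}\label{eq:link}
\psi_{\tilde v}\sim\varphi_g\circ\psi_v .
\end{equation}

The relation $\sim$ is preserved by composition on the right with any map. It is also preserved by composition on the left with an almost additive $\varphi$, since $\varphi(\psi(x))-\varphi(\psi'(x))$ differs from $\varphi(\psi(x)-\psi'(x))$ by a defect. For a word, put $\varphi_{g_1\cdots g_j}=\varphi_{g_j}\circ\dots\circ\varphi_{g_1}$. Applying~\eqref{eq:link} along the links gives
\[
\varphi_\rho\sim\mathrm{id}\quad\text{for all }\rho\in\mathcal R,\qquad\qquad\psi_{u_\ell}\sim\varphi_\omega\circ\psi_{u_0}.
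\]

Suppose that $\omega=1$ in $G$. Then $\omega$ can be turned into the empty word by inserting and deleting words of $\mathcal R$, and the number of steps does not depend on $N$. Each step preserves the associated map up to $\sim$. Hence $\varphi_\omega\sim\mathrm{id}$, and $\psi_{u_\ell}\sim\psi_{u_0}$. It follows that $b+u_0-u_\ell$ takes at least $N^{2-o(1)}$ values on $\{0\}\times H$. This contradicts the bound $N^{1+o(1)}$ for T3.
\end{proof}

Lemma~\ref{lem:word} follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}, together with $\kappa(P_\omega)\ge13$.

\section{Conclusions}\label{sec:concl}

In a $k$-colored game where balance can be enforced, a deterministic scheduler achieves imbalance $\eps$ with $O(\eps^{-(k-2)})$ states, and some games need that many. Whether a given game has memory exponent $0$ is the Co-NP-complete bounded problem of~\cite{BFMM10}. Whether it has exponent $14$ is undecidable, for a sufficiently large fixed number of colors.

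Several questions remain. We have not optimized $k_0$ or the threshold $14$. With three colors, Lemma~\ref{lem:zero} and Theorem~\ref{thm:worst} show that a game won by player~$0$ has exponent $0$ or $1$, while seven colors already express the arithmetic Kakeya problem. We do not know whether the limit that defines the exponent exists in every game won by player~$0$. Finally, our reduction concerns exact comparison, and it does not rule out an algorithm that approximates the exponent to a given additive error.

\end{document}
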